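# Pell-free Quadratic Systems Have Small Mixed-integer Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *mixed-integer quadratic system* asks for a mixed-integer point of a polyhedron at which the signs of several quadratic functions satisfy a given Boolean condition. Del Pia, Dey and Molinaro proved that a feasible system with one quadratic inequality has a solution of polynomial size. The Pell equation shows that this fails for a conjunction of two. We determine all Boolean conditions for which it holds. Either the condition encodes a Pell equation through one explicit configuration of three sign patterns, or every feasible system has a solution of polynomial size, with one polynomial serving for any number of quadratics. In particular, lexicographic mixed-integer quadratic programming with arbitrarily many nonconvex objectives is in NP. For this problem we also prove solution bounds of optimal order and polynomial-time solvability in fixed dimension.

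## 1 Introduction

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ and $S=P\cap(\mathbb Z^p\times\mathbb R^{n-p})$, where $A$ has rows $a_1^\top,\dots,a_m^\top$ and $0\le p\le n$. Let
$$q_j(x)=\tfrac12x^\top H_jx+c_j^\top x+d_j,\qquad j=1,\dots,k,$$
where each $H_j$ is symmetric and all data are rational. The *mixed-integer quadratic system* with *sign condition* $\Sigma\subseteq\{-1,0,1\}^k$ is
$$(\operatorname{sign}q_1(x),\dots,\operatorname{sign}q_k(x))\in\Sigma,\qquad x\in S.\tag{1}$$
Every Boolean combination of quadratic equations and inequalities over $S$ has this form.

Del Pia, Dey and Molinaro [5] proved that, for the condition $q_1\le0$, every feasible system has a solution of polynomial size. The continuous case is due to Vavasis [10]. It is noted in [5] that the theorem does not extend to "$q_1\le 0$ and $q_2\le0$", because Pell equations can have only exponentially long solutions [7]. Conjunction, however, is just one way of combining constraints. We ask: *for which sign conditions does the theorem of [5] hold?* We give a complete answer.

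The main new case is *lexicographic mixed-integer quadratic programming*,
$$\operatorname{lexmin}\ \{(q_1(x),\dots,q_k(x)):x\in S\}.\tag{2}$$
Here one minimizes $q_1$, then minimizes $q_2$ over the minimizers of $q_1$, and so on. The decision version asks whether $(q_1(x),\dots,q_k(x))\le_{\rm lex}0$ for some $x\in S$. Interior point methods have been developed for the continuous convex case [6]. For nonconvex objectives with $k$ part of the input, we know of no earlier proof of membership in NP, even when $p=0$ or $p=n$.

### 1.1 Statement of results and discussion

The *complexity* of a rational object is the length of its binary encoding. The *denominator* of $x\in\mathbb Q^n$ is the least positive integer $N$ with $Nx\in\mathbb Z^n$.

Call $\Sigma$ **Pell-free** if there are no patterns $\sigma\in\Sigma$ and $\sigma',\sigma''\notin\Sigma$ such that
$$\text{for every } j,\qquad \sigma'_j=\sigma''_j=\sigma_j\quad\text{or}\quad\sigma'_j=-\sigma''_j\ne0.\tag{3}$$
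Equivalently, whenever two rejected patterns have the same zero entries, every pattern that shares their common entries is also rejected.

**Theorem 1.** *There is a polynomial $f$ such that the following hold for every $k$ and every $\Sigma\subseteq\{-1,0,1\}^k$.*

*(a) If $\Sigma$ is Pell-free, then every feasible system (1) has a solution of complexity at most $f(\phi)$, where $\phi$ is the complexity of $A,b,q_1,\dots,q_k$.*

*(b) If $\Sigma$ is not Pell-free, then for every $N\ge1$ there is a feasible system (1), with $n=p=2$ and $\phi=O(kN)$, all of whose solutions have complexity at least $2^{N-1}$.*

For problem (2) we obtain explicit bounds that depend on neither $k$ nor $m$.

**Theorem 2.** *Suppose that $S\neq\emptyset$ and that all data are integers of absolute value at most the positive integer $M$. Put $\nu=2nM^2$. Exactly one of the following holds.*

*(i) Problem (2) has an optimal solution. Every optimal solution of minimum Euclidean norm is rational, with denominator at most $\nu^n$ and norm at most $\nu^{5n+4}$.*

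*(ii) There are an index $j$, a point $x^0$ and a vector $r\in\mathbb Z^n$ such that the points $x^0+\lambda r$, $\lambda\in\mathbb Z_+$, lie in $S$ and are optimal for the first $j-1$ objectives, while $q_j(x^0+\lambda r)\to-\infty$. The denominator of $x^0$ is at most $\nu^n$, and $\|x^0\|,\|r\|\le\nu^{6n+8}$.*

**Corollary 3.** *For each nonempty Pell-free $\Sigma$, feasibility of (1) is NP-complete. The decision version of (2), with $k$ part of the input, is NP-complete. It remains so if any number of quadratic constraints of the form $q(x)\ne0$ are added.*

*Proof.* These problems contain integer linear feasibility, so they are NP-hard. By Theorem 1(a), it remains to check that
$$\Sigma=\{\sigma:\ (\sigma_1,\dots,\sigma_l)\le_{\rm lex}0,\ \ \sigma_j\neq0\text{ for all }j>l\}$$
is Pell-free. Let $\sigma',\sigma''\notin\Sigma$ and $\sigma$ satisfy (3). If $\sigma'_j=0$ for some $j>l$, then $\sigma_j=0$. Otherwise the first nonzero entries of $\sigma'$ and $\sigma''$ occur at the same position $j\le l$ and both equal $1$, and then the same holds for $\sigma$. In both cases $\sigma\notin\Sigma$. $\square$

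**Corollary 4.** *For fixed $n$, with $k$ and $m$ part of the input, one can find an optimal solution of (2), or decide that none exists, in polynomial time.*

The following examples place these statements in context.

1. *Sign conditions.* The condition $q_1\le0$ is Pell-free, so Theorem 1 contains the theorem of [5]. Unions of Pell-free conditions are Pell-free. The condition $q_1=0$ is not Pell-free, nor is a conjunction of two or more inequalities. Theorem 1(b) concerns the size of solutions and does not exclude other kinds of NP certificates.

2. *Weighted sums.* Problem (2) cannot in general be reduced to one objective by choosing large weights. On $\mathbb Z^2$ the pair $(x_1^2,\ x_1x_2)$ has lexicographic minimum $(0,0)$, but $Wx_1^2+x_1x_2$ is unbounded below for every $W$.

3. *Cubic objectives.* Take the objective $(x_1-2)^2$, followed by $x_j^2-2x_jx_{j-1}^2$ for $j=2,\dots,n$. The unique lexicographic minimizer has $x_n=2^{2^{n-1}}$. So Theorem 2 fails in degree three.

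4. *The exponent.* The equations $x_1=1$, $x_{j+1}=Mx_j$ force norm at least $M^{n-1}$. The equations $x_1=1$, $Mx_{j+1}=x_j$ force denominator $M^{n-1}$. So the exponents of $M$ in Theorem 2 are optimal up to a constant factor.

Our proofs descend through a sequence of rational subspaces. The alternative between a nearly tight constraint and a small gradient comes from Lokshtanov's algorithm for integer quadratic programming [8]. When gradient equations are imposed one after another, the natural determinant bound is squared at each step. Ari and Hildebrand [1] avoid this for one objective by imposing the equations in a single batch, which amounts to passing to the radical of the Hessian.

With many quadratics, up to $n$ successive batches are needed, and a polynomial increase in complexity at each batch would be too much. We show that the determinants of successive batches telescope (Lemma 7). The one-step estimate behind part (a) of that lemma is a form of Vaaler's bound on the height of a radical [9].

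Section 2 fixes notation and recalls two known results. Section 3 proves Theorem 2 and Corollary 4. Section 4 proves Theorem 1.

## 2 Preliminaries

### 2.1 Notation

Unless marked otherwise, norms are Euclidean for vectors and spectral for matrices. We write $e^i$ for the $i$-th unit vector and $\pi_V$ for the orthogonal projection onto a subspace $V$. An object is *small* if its complexity is bounded by a universal polynomial in $\phi$.

Multiplying a constraint or a function $q_j$ by a positive integer changes neither (1) nor (2). So from now on all data are integers, and $M$ and $\nu$ are as in Theorem 2. Note that $\nu\ge 2n$, and that $H_j$, $c_j$, $a_i$, $a_ia_i^\top$ and $b_ia_i$ all have norm at most $\nu/2$.

For a rational subspace $V$, let $g(V)=\det(B^\top B)$, where the columns of $B$ form a basis of the lattice $V\cap\mathbb Z^n$. This is a positive integer, and $g(\mathbb R^n)=g(\{0\})=1$. The *radical* of a symmetric integer matrix $G$ on $V$ is the rational subspace
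$$\operatorname{rad}(G,V)=\{u\in V:\ u^\top Gv=0\text{ for all }v\in V\}.$$

### 2.2 Rational subspaces have short bases

**Lemma 5.** *If $g(V)\le\nu^n$, then the vector space $V$ has a basis of integer vectors of norm at most $\nu^n$ whose matrix $B$ satisfies*
$$\|\pi_Vh\|\le\nu^n\|B^\top h\|_\infty\qquad\text{for all }h\in\mathbb R^n.$$

*Proof.* By Minkowski's second theorem [3], $V$ has a basis of integer vectors $v^l$ with $\prod_l\|v^l\|\le n^{n/2}g(V)^{1/2}\le\nu^n$. Every factor is at least $1$, so every subproduct obeys the same bound.

The parallelepiped spanned by the $v^l$ has volume at least $g(V)^{1/2}$. Hence the vectors $\hat v^l\in V$ of the dual basis have norm at most $n^{n/2}$. Now use $\pi_Vh=\sum_l(h^\top v^l)\hat v^l$ and $n^{n/2+1}\le\nu^n$. $\square$

We call such a matrix $B$ a *short basis* of $V$.

### 2.3 Integer quadratic programming in fixed dimension is in P

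The next result is used only for Corollary 4. See Ari and Hildebrand [2], and the theorem of Wei quoted in [4, Appendix G].

**Theorem 6.** *For fixed $n$, one can minimize a rational quadratic function over the integer points of a rational polytope in $\mathbb R^n$, or decide that there are none, in polynomial time.*

## 3 Proof of Theorem 2

A *chain* is a sequence of subspaces
$$\mathbb R^n=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_\ell,\qquad V_s=\operatorname{rad}(G_s,V_{s-1}),$$
together with the matrices $G_s$, which must be symmetric, integer and of norm at most $\nu$. Necessarily $\ell\le n$.

**Lemma 7 (Telescoping).** *To each chain, with last space $V=V_\ell$, one can associate a positive integer $D$, its* index, *with the following properties.*

*(a) $D\,g(V)\le\nu^n$.*

*(b) For every $y\in\mathbb R^n$, $\ \operatorname{dist}(y,V)\le\nu^{2n}\max_s\|\pi_{V_{s-1}}G_sy\|$.*

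*(c) If $h_1,\dots,h_\ell\in\mathbb Z^n$ and $\pi_{V_{s-1}}(G_sy+h_s)=0$ for all $s$, then $Dy\in\mathbb Z^n+V$.*

*Proof.* If $\ell=0$, take $D=1$. Otherwise fix $s$, and extend a lattice basis $B'_s$ of $V_s\cap\mathbb Z^n$ to a lattice basis $[B'_s\ B''_s]$ of $V_{s-1}\cap\mathbb Z^n$. Let the columns of $Q_s$ be an orthonormal basis of $V_{s-1}\cap V_s^\perp$. Put
$$E_s=Q_s^\top G_sQ_s,\qquad R_s=Q_s^\top B''_s,\qquad \Gamma_s=(B''_s)^\top G_sB''_s.$$
Because $V_s$ is the radical, $E_s$ is nonsingular and $\Gamma_s=R_s^\top E_sR_s$. Also $g(V_{s-1})=g(V_s)\det(R_s)^2$. Therefore $\delta_s=|\det\Gamma_s|$ is a positive integer, and
$$|\det E_s|=\delta_s\,\frac{g(V_s)}{g(V_{s-1})}.$$
Set $D=\delta_1\cdots\delta_\ell$. Multiplying these identities gives
$$\prod_{s=1}^{\ell}|\det E_s|=D\,g(V).\tag{4}$$

(a) Each $E_s$ has norm at most $\nu$, and the orders of these matrices sum to at most $n$. So the left side of (4) is at most $\nu^n$.

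(b) The columns of $Q=[Q_1\cdots Q_\ell]$ are an orthonormal basis of $V^\perp$. Let $L$ be the square matrix with block rows $Q_s^\top G_sQ$. For $s'>s$ the columns of $Q_{s'}$ lie in $V_s$, so $Q_s^\top G_sQ_{s'}=0$. Thus $L$ is block triangular with diagonal blocks $E_s$, and (4) gives $|\det L|\ge1$.

Each row of $L$ has norm at most $\nu$. Hence $\|L\|\le\sqrt n\,\nu$ and $\|L^{-1}\|\le(\sqrt n\,\nu)^{n-1}$. Write $y=Q\xi+v$ with $v\in V$. The $s$-th block of $L\xi$ is $Q_s^\top G_sy$, so
$$\operatorname{dist}(y,V)=\|\xi\|\le(\sqrt n\,\nu)^{n-1}\sqrt n\,\max_s\|\pi_{V_{s-1}}G_sy\|.$$
This implies (b).

(c) Put $N_s=\delta_1\cdots\delta_s$. We show by induction that $N_sy\in\mathbb Z^n+V_s$, which is trivial for $s=0$. Write
$$N_{s-1}y=z+B'_s\xi'+B''_s\xi'',\qquad z\in\mathbb Z^n.$$
The hypothesis gives $(B''_s)^\top(G_sy+h_s)=0$, and $(B''_s)^\top G_sB'_s=0$. Hence
$$\Gamma_s\xi''=-(B''_s)^\top(G_sz+N_{s-1}h_s).$$
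The right side is an integer vector, so $\delta_s\xi''$ is an integer vector by Cramer's rule. This completes the induction. $\square$

The next two lemmas attach chains to an arbitrary point of $S$. The first describes infinitesimal moves and the second describes integer moves. In Lemmas 8–10, **the vector $b$ may be any integer vector**, since the bound $M$ on its entries is not used.

**Lemma 8 (Continuous descent).** *For every $x\in S$ there is a chain, with last space $U$ and index $D$, such that:*

*(a) $U\subseteq\{0\}^p\times\mathbb R^{n-p}$, and $a_i\perp U$ for every constraint $i$ that is tight at $x$;*

*(b) $Dx\in\mathbb Z^n+U$;*

*(c) for every $j$, either $q_j$ is constant on $x+U$, or $\pi_U\nabla q_j(x)\ne0$.*

*Proof.* Let $J=\operatorname{diag}(I_p,0)$. Consider the following integer pairs $(G,h)$:
$$(J,-Jx),\qquad(a_ia_i^\top,-b_ia_i)\ \text{ for $i$ tight at }x,\qquad(H_j,c_j)\ \text{ for all }j.$$
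Start with $U=\mathbb R^n$. While some pair has $\pi_U(Gx+h)=0$ and $\operatorname{rad}(G,U)\ne U$, replace $U$ by this radical. The result is a chain, and Lemma 7(c) gives (b).

Pairs of the first two kinds satisfy $Gx+h=0$. So at termination their bilinear forms vanish on $U$, which is (a). Likewise, if $\pi_U\nabla q_j(x)=0$ at termination, then the form $H_j$ vanishes on $U$, and $q_j$ is constant on $x+U$. $\square$

Fix an integer $K\ge1$. A *cube* in $\mathbb Z^{n_1}$, where $n_1\le n$, is an integer translate of $\{0,\dots,K-1\}^{n_1}$. The set
$$\Omega=\{z\in\mathbb Z^{n_1}:\|z\|_1\le\nu K\}$$
contains the cube $\{0,\dots,K-1\}^{n_1}$. Moreover,
$$\text{for each }\gamma\in\mathbb R^{n_1}\setminus\{0\}\text{ there is a cube in }\Omega\text{ on which }\gamma^\top z\le-\|\gamma\|_\infty.\tag{5}$$
Indeed, choose $l$ with $|\gamma_l|=\|\gamma\|_\infty$ and translate by $-nK\operatorname{sign}(\gamma_l)e^l$.

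**Lemma 9 (Lattice descent).** *Let $T=K^2\nu^{3n+3}$. For every $x\in S$ there are a chain, with last space $V$ of some dimension $n_1$, and vectors $h_s$, such that the following hold for a short basis $B$ of $V$.*

*(a) Each $(G_s,h_s)$ is one of the pairs $(a_ia_i^\top,-b_ia_i)$ or $(H_j,c_j)$, and $\|\pi_{V_{s-1}}(G_sx+h_s)\|\le T$.*

*(b) For every $z\in\Omega$, the point $x+Bz$ lies in $S$ and has the same tight constraints as $x$.*

*(c) If $q_j$ is not constant on $x+V$ and $\varepsilon\in\{-1,1\}$, then $\varepsilon q_j(x+Bz)<\varepsilon q_j(x)$ for all $z$ in some cube contained in $\Omega$.*

*Proof.* Start with $V=\mathbb R^n$. While one of the listed pairs has $\|\pi_V(Gx+h)\|\le T$ and $\operatorname{rad}(G,V)\ne V$, replace $V$ by this radical. This gives (a).

By Lemma 7(a), the final space has a short basis $B$. Put $\rho=K\nu^{n+1}$. Then $T=\nu^{n+1}\rho^2$, and $\|Bz\|\le\rho$ for all $z\in\Omega$.

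(b) The vector $Bz$ is integer. If $a_i\perp V$, the slack of constraint $i$ does not change. Otherwise $\operatorname{rad}(a_ia_i^\top,V)\ne V$, so termination gives $(b_i-a_i^\top x)\|\pi_Va_i\|>T$. Hence
$$b_i-a_i^\top x>T/\nu\ge\nu\rho\ge|a_i^\top Bz|.$$

(c) With $\gamma=\varepsilon B^\top\nabla q_j(x)$ we have
$$\varepsilon q_j(x+Bz)-\varepsilon q_j(x)=\gamma^\top z+\tfrac{\varepsilon}{2}(Bz)^\top H_j(Bz).$$
If the form $H_j$ vanishes on $V$, then the last term is zero and $\gamma\ne0$, so (5) applies. Otherwise termination and Lemma 5 give $\|\gamma\|_\infty>T/\nu^n=\nu\rho^2$. The last term is at most $\nu\rho^2/2$ on $\Omega$, so the cube from (5) again works. $\square$

**Lemma 10.** *Let $x$ be an optimal solution of (2) of minimum norm. Append the objective $q_{k+1}=\frac12\|\cdot\|^2$, and apply Lemmas 8 and 9 to $x$ with $K=1$. Then $U=V=\{0\}$. In particular, the denominator of $x$ is at most $\nu^n$.*

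*Proof.* The point $x$ is optimal for the extended list of objectives. Suppose $U\ne\{0\}$. Then $q_{k+1}$ is not constant on $x+U$. Let $q_j$ be the first objective that is not constant there. By Lemma 8(a) and (c), a sufficiently short step in the direction $-\pi_U\nabla q_j(x)$ stays in $S$ and decreases $q_j$. It preserves all earlier objectives, which contradicts optimality.

If $V\ne\{0\}$, the same argument applies with the step supplied by Lemma 9(b) and (c). The last assertion follows from Lemmas 8(b) and 7(a). $\square$

**Proof of Theorem 2.** The alternatives clearly exclude each other. We distinguish two cases.

**Case 1: Problem (2) has an optimal solution.** The optimal set is closed, so it has points of minimum norm. Let $x$ be one. Lemma 10 bounds its denominator. Since $V=\{0\}$, Lemmas 9(a) and 7(b) give
$$\|x\|\le\nu^{2n}(\nu^{3n+3}+\nu)\le\nu^{5n+4}.$$

**Case 2: Problem (2) has no optimal solution.** Let $j$ be the least index such that $(q_1,\dots,q_j)$ has no lexicographic minimum on $S$. Let $S'\neq\emptyset$ be the optimal set for the first $j-1$ objectives, with $S'=S$ if $j=1$.

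For each large integer $t$, the compact set $S\cap[-t,t]^n$ meets $S'$. Let $x^t$ be a lexicographic minimizer of $(q_1,\dots,q_j)$ on this compact set, chosen with minimum norm. Then $x^t\in S'$. By Lemma 10 its denominator is at most $\nu^n$, independently of $t$.

Thus the values $q_j(x^t)$ lie in a fixed discrete subgroup of $\mathbb Q$. They are nonincreasing and tend to $\inf_{S'}q_j$, which is not attained. Hence $q_j(x^t)\to-\infty$.

Apply Lemma 9 to $x^t$ in the boxed problem, as in Lemma 10. The resulting chain ends in $\{0\}$. Its pairs can be written as $(G_s,\,h_s+th'_s)$, where $h_s,h'_s$ are integer vectors and $\|h_s\|\le\nu$. Here $h_s=0$ and $h'_s=\pm e^i$ for a box constraint, and $h'_s=0$ for every other pair.

There are finitely many possible sequences $(G_s,h_s,h'_s)_s$. Pass to a subsequence of values of $t$ along which this sequence is fixed and $x^t/t$ converges to some $w\in[-1,1]^n$. Dividing the inequalities of Lemma 9(a) by $t$ and taking limits gives
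$$\pi_{V_{s-1}}(G_sw+h'_s)=0\qquad\text{for all }s.\tag{6}$$
Let $D$ be the index of the chain. By Lemma 7(a) and (c), $r=Dw$ is an integer vector of norm at most $\nu^{n+1}$.

By (6) and Lemma 9(a), $\|\pi_{V_{s-1}}G_s(x^t-tw)\|\le\nu^{3n+3}+\nu$. Lemma 7(b) therefore gives $\|x^t-tw\|\le\nu^{5n+4}$. It follows that the points
$$y^t=x^t-\lfloor t/D\rfloor r\in\mathbb Z^p\times\mathbb R^{n-p}$$
have norm at most $\nu^{5n+5}$ and denominator at most $\nu^n$. So one value $y$ occurs infinitely often.

Consequently $y+\lambda r\in S'$ for arbitrarily large integers $\lambda$, and $q_j$ tends to $-\infty$ along these points. The objectives are polynomials in $\lambda$. Hence $q_1,\dots,q_{j-1}$ take their optimal values on the whole line, and $q_j(y+\lambda r)\to-\infty$ as $\lambda\to\infty$. Also $Ar\le0$.

A constraint with $a_i^\top r=0$ holds on the whole line. Every other constraint has $a_i^\top r\le-1$, and so holds for $\lambda\ge\nu^{5n+6}$. Thus $x^0=y+\nu^{5n+6}r$ satisfies (ii). $\square$

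**Lemma 11.** *(a) In case (ii) of Theorem 2, for every $E\ge0$ there is $\lambda\in\mathbb Z_+$ with $\lambda\le(E+1)\nu^{O(n)}$ and $q_j(x^0+\lambda r)<-E$.*

*(b) If $q_1$ is negative somewhere on $S$, then it is negative at a point of $S$ whose norm and denominator are at most $\nu^{O(n)}$.*

*Proof.* The coefficients of the polynomial $\lambda\mapsto q_j(x^0+\lambda r)$ have absolute value at most $\nu^{O(n)}$. Since it tends to $-\infty$, either $r^\top H_jr\le-1$, or $r^\top H_jr=0$ and $\nabla q_j(x^0)^\top r\le-\nu^{-n}$. This gives (a).

For (b), apply Theorem 2 to the single objective $q_1$. Take a minimum-norm optimal solution in case (i), and use (a) in case (ii). $\square$

**Proof of Corollary 4.** We first solve (2) over $S\cap[-R,R]^n$ for a small integer $R$. If this set is nonempty, then by Lemmas 8 and 10 some optimal solution lies in $\mathbb Z^p\times D^{-1}\mathbb Z^{n-p}$. Here $D$ is the index of a chain whose matrices come from an explicit list of at most $m+2n+k+2$ matrices. Chains have length at most $n$, so for fixed $n$ all these indices can be computed in polynomial time.

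Fix one such $D$. On the corresponding lattice points of the box, the functions $2D^2q_j$ take integer values, bounded in absolute value by a small integer $E$. Their lexicographic order is therefore the order given by the single quadratic $\sum_j(2E+1)^{k-j}q_j$. Minimize it using Theorem 6, and keep the lexicographically best answer over all $D$.

Run this procedure with $R_1=\nu^{6n+8}$. By Theorem 2, if it finds no point then $S=\emptyset$. Otherwise run it again with $R_2=\nu^{\kappa n}$, where $\kappa$ is a sufficiently large absolute constant. In case (i), both runs return optimal solutions of (2), so their objective vectors agree. In case (ii), the first run returns a point that is optimal for the first $j-1$ objectives and has $q_j\ge-\nu^{O(n)}$. By Lemma 11(a), the second run returns a strictly better point. Comparing the two answers decides which case holds. $\square$

## 4 Proof of Theorem 1

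**Proof of Theorem 1(b).** Let $\sigma\in\Sigma$ and $\sigma',\sigma''\notin\Sigma$ satisfy (3). Put
$$S=\{x\in\mathbb Z^2:x_1,x_2\ge1\},\qquad F(x)=x_1^2-2\cdot4^Nx_2^2-1.$$
If $\sigma'_j=\sigma''_j$, let $q_j$ be the constant $\sigma_j$. Otherwise let $q_j=2\sigma'_jF+\sigma_j$. The sign pattern at $x\in S$ is then $\sigma'$, $\sigma$ or $\sigma''$ according as $F(x)$ is positive, zero or negative. So (1) is equivalent to $F(x)=0$, $x\in S$.

The positive solutions of $X^2-2Y^2=1$ are given by $X_t+Y_t\sqrt2=(3+2\sqrt2)^t$, $t\ge1$. Here $X_t$ is odd, $Y_t\equiv2t\pmod4$, and $Y_{2t}=2X_tY_t$. Hence $2^N$ divides $Y_t$ exactly when $2^{N-1}$ divides $t$. The system is therefore feasible, and each solution has $x_1\ge3^{2^{N-1}}$. $\square$

**Proof of Theorem 1(a).** Let $x$ solve (1), with sign pattern $\sigma\in\Sigma$. We construct several small points at which the same quadratics vanish, controlling the sign of only one further quadratic at each point. Pell-freeness will force one of these points to be a solution.

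We may assume that some $q_j$ is a nonzero constant, since appending such a function with unrestricted sign preserves Pell-freeness. Put $K=2k+1$. Take $U$ and $D$ from Lemma 8, and $V$ and $B$ from Lemma 9. Let $C$ be a short basis of $U$, and put $n_1=\dim V$ and $n_2=\dim U$.

By Lemma 8(b), $x-Cw^*\in D^{-1}\mathbb Z^n$ for some $w^*$. Since $C$ is integer, we may take $w^*\in[0,1]^{n_2}$. By Lemmas 9(a) and 7(b), $\operatorname{dist}(x,V)\le\nu^{2n}(T+\nu)$. Round the coordinates of $\pi_Vx$ in the basis $B$ to get $z^*\in\mathbb Z^{n_1}$, and put
$$x^0=x-Bz^*-Cw^*.$$
Then $Dx^0\in\mathbb Z^n$ and $\|x^0\|\le\nu^{2n}(T+\nu)+2n\nu^n$, so $x^0$ is small. Its first $p$ coordinates are integers. Hence the affine map
$$\psi(z,w)=x^0+Bz+Cw$$
is small, sends $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ into $\mathbb Z^p\times\mathbb R^{n-p}$, and sends $(z^*,w^*)$ to $x$.

Define
$$f_j=q_j\circ\psi,\qquad Z=\{j:f_j\equiv0\},\qquad I=\{i:a_i^\top C\ne0\}.$$
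By our assumption, some index lies outside $Z$. By Lemma 8(a), no constraint in $I$ is tight at $x$.

Below, $\alpha$ always ranges over $\{0,\dots,K-1\}^{n_1}$. Call $(z,w)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}$ *interior* if every point $\psi(z+\alpha,w)$ lies in $P$ and satisfies the constraints in $I$ strictly.

**Claim 1.** *Let $j\notin Z$ and $\varepsilon\in\{-1,1\}$ satisfy $\varepsilon q_j(x)\le0$. Then some interior pair $(z,w)$ has $\varepsilon f_j(z+\alpha,w)<0$ for all $\alpha$.*

*Proof of claim.* Suppose the cube $z^0+\{0,\dots,K-1\}^{n_1}$ lies in $\Omega$. By Lemma 9(b), the pair $(z^*+z^0,w)$ is interior for all $w$ sufficiently close to $w^*$. It remains to choose the cube and $w$.

If $q_j$ is not constant on $x+V$, take the cube from Lemma 9(c) and $w=w^*$. If $q_j$ is a nonzero constant on $x+V$, take any cube in $\Omega$ and $w=w^*$.

Now suppose that $q_j$ vanishes on $x+V$. For $u\in U$, consider the affine function
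$$\ell_u(z)=u^\top\nabla q_j(x+Bz)=u^\top\nabla q_j(x)+u^\top H_jBz.$$
Assume first that every $\ell_u$ is identically zero. Then $q_j$ vanishes on $x+U$ by Lemma 8(c), and $u^\top H_jv=0$ for all $u\in U$ and $v\in V$. Hence
$$q_j(x+u+v)=q_j(x+u)+q_j(x+v)-q_j(x)+u^\top H_jv=0,$$
which contradicts $j\notin Z$.

So some $\ell_u$ is not identically zero. Replacing $u$ by $-u$ if necessary, assume $\ell_u(0)\le0$. Then $\ell_u$ is negative on some cube in $\Omega$. This is clear if $\ell_u$ is constant, and follows from (5) otherwise. On that cube,
$$\varepsilon q_j(x+Bz+\varepsilon\eta u)=\eta\,\ell_u(z)+O(\eta^2)<0$$
for all $\eta>0$ close enough to zero. Take $w$ with $Cw=Cw^*+\varepsilon\eta u$. $\diamond$

**Claim 2.** *Under the hypotheses of Claim 1, there is a small point $y\in S$ with $\varepsilon q_j(y)<0$ and $\{l:q_l(y)=0\}=Z$.*

*Proof of claim.* Let $(\bar z,\bar w)$ be given by Claim 1. Consider the linear program, in variables $(w',t)$, that maximizes $t$ subject to $t\le 1$ and the following requirement: every point $\psi(\bar z+\alpha,w')$ lies in $P$ and has slack at least $t$ in each constraint of $I$. Its optimal value is positive.

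After multiplication by $D$, this program has integer data. Its constraint matrix has at most $n+1$ columns, and its entries are small and independent of $\bar z$. By Cramer's rule, the optimal value is at least $\tau=1/\Delta$, where $\Delta$ is a small integer bounding all subdeterminants.

Therefore the following system is feasible, with variables $z\in\mathbb Z^{n_1}$, $w,w'\in\mathbb R^{n_2}$ and $\theta\in\mathbb R$:
$$
\begin{aligned}
&\psi(z+\alpha,w)\in P,\quad \psi(z+\alpha,w')\in P&&\text{for all }\alpha,\\
&a_i^\top\psi(z+\alpha,w')\le b_i-\tau&&\text{for all }\alpha\text{ and all }i\in I,\\
&\varepsilon f_j(z+\alpha,w)-\varepsilon f_j(z,w)\le\theta&&\text{for all }\alpha,\\
&\varepsilon f_j(z,w)+\theta<0.
\end{aligned}
$$
Only the last constraint is nonlinear, because the quadratic terms cancel in the third line. There are at most $3n+1$ variables, and multiplication by $2D^2\Delta$ makes every coefficient a small integer. There may be exponentially many linear constraints, but Lemma 11(b) does not depend on their number. So the system has a small solution $(z,w,w',\theta)$.

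For $0<\eta\le1$, consider the grid of points
$$\big(z+\alpha,\ (1-\eta)w+\eta w'+\eta^2\beta\big),\qquad\alpha\in\{0,\dots,K-1\}^{n_1},\quad\beta\in\{0,\dots,K-1\}^{n_2}.$$
Their images under $\psi$ satisfy the constraints outside $I$, which do not involve the second argument. There is also a small integer $E$ such that, throughout the grid:

- each constraint in $I$ has slack at least $\eta\tau-\eta^2E$;
- the value of $\varepsilon f_j$ is at most $\varepsilon f_j(z,w)+\theta+\eta E$.

The number $\varepsilon f_j(z,w)+\theta$ is a negative rational of polynomial complexity. So we can choose a rational $\eta>0$ of polynomial complexity for which the whole grid is mapped into $S$ and $\varepsilon f_j<0$ on it.

Finally, $\prod_{l\notin Z}f_l$ is a nonzero polynomial of degree at most $2k<K$. It cannot vanish everywhere on a grid with $K$ values in each coordinate. Let $y$ be the image of a grid point at which it is nonzero. $\diamond$

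Suppose that none of the points supplied by Claim 2 solves (1). Let $\Phi$ be the set of patterns outside $\Sigma$ whose set of zero entries is exactly $Z$. It contains the sign patterns of all those points, so it is nonempty.

Take two members of $\Phi$, and replace one entry of the first by the corresponding entry of the second. The resulting pattern, together with the two members, satisfies (3). Since $\Sigma$ is Pell-free, the resulting pattern is again in $\Phi$. Hence $\Phi$ is a product set $\Phi_1\times\dots\times\Phi_k$.

For $j\in Z$ we have $\sigma_j=0$ and $\Phi_j=\{0\}$. For $j\notin Z$, Claim 2 shows that $\sigma_j\in\Phi_j$ when $\sigma_j\ne0$, and that $\Phi_j=\{-1,1\}$ when $\sigma_j=0$.

Let $\sigma'$ and $\sigma''$ be obtained from $\sigma$ by replacing all its zero entries outside $Z$ by $1$ and by $-1$, respectively. Both patterns lie in $\Phi$, and $\sigma,\sigma',\sigma''$ satisfy (3). As $\sigma\in\Sigma$, this contradicts Pell-freeness. So one of the small points from Claim 2 solves (1). None of the bounds used depends on $\Sigma$. $\square$
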